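\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drv}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{^\star}
\newcommand{\Let}{\coloneqq}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

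\title[Optimal tail exponents and critical costs]{Optimal tail exponents and critical costs for linear Gaussian systems with bounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a controllable linear system with bounded controls, all eigenvalues on the unit circle, and i.i.d.\ Gaussian noise that excites every mode. Let $n$ be the size of its largest Jordan block. For an arbitrary norm we identify the number $\gamma\opt$ such that the cost-per-stage $\exp(\theta\norm{x}^{1/n})$ admits a stabilizing final cost if $\theta<\gamma\opt$, and has infinite long-run expected average under every policy if $\theta>\gamma\opt$. This number is also the supremum of the achievable tail exponents. It is given by a deterministic extremal problem for convex sets. In the norm adapted to the noise, and in terms of an averaged control-to-noise ratio $\rho$, it equals $2\rho$ for $n=1$ and $\sqrt{8\rho^3/3}$ for $n=2$. For every $n$, and in every dimension, it lies between $\frac1{4n}\rho^{2-1/n}$ and $\frac{32}{n}\rho^{2-1/n}$.
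\end{abstract}
\maketitle

\section{Introduction}

Chatterjee and Lygeros \cite{CL} showed that a stochastic receding horizon policy inherits a drift inequality and an average cost bound whenever the final cost is a Foster--Lyapunov function for the cost-per-stage. For linear systems with bounded controls their method leads to exponential costs. They proved \cite[Proposition 8]{CL} that $\e^{\norm{x}}$ has a geometric drift if the system matrix is orthogonal, the noise is Gaussian and the control bound is large enough, and they used this function as a cost in \cite[Example 10]{CL}. The designer's freedom must end somewhere, since a bounded actuator cannot undo a large disturbance quickly. For a given plant and a given actuator, where exactly does it end? Equivalently, how thin can feedback make the tails of the state?

The work known to us on these systems does not determine this limit. Mean-square boundedness of Lyapunov stable systems under bounded controls was established in \cite{RCMHL,CRHL}; see also \cite{GC} for moment bounds without a lower limit on the control authority. Exponential drift conditions were carried over to adaptive control in \cite{SZNP}, and exponential stage costs to learning-based predictive control in \cite{LSNP}. Both articles assume that the system matrix has norm at most one, and both give sufficient conditions in which the control bound must dominate the noise. Optimal exponents are known in queueing theory. The closest result is that of Venkataramanan and Lin \cite{VL}: under suitable conditions, a scheduler that minimizes the drift of a Lyapunov function maximizes the decay rate of its overflow probability. The analogue of their setting here is the identity system matrix.

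We answer the question for all controllable systems with eigenvalues on the unit circle and Gaussian noise exciting every mode. This includes nontrivial Jordan blocks, for which stabilization itself is listed as open in \cite[Remark 7]{CL}. If the largest block has size $n$, a disturbance lasting a time $T$ moves the state by about $T^n$, so one expects tails of the form $\exp(-\gamma r^{1/n})$. Our subject is the constant $\gamma$. The first main result identifies its optimal value, for every norm, through an inequality on the supporting hyperplanes of a convex set. Below this value there is a final cost that works for every horizon. Above it no policy has finite average cost. The second main result evaluates the constant in the norm adapted to the noise: in closed form for $n\le2$, and within an absolute factor for all $n$. We do not obtain a closed form for $n\ge3$.

Several ingredients are classical. The passage from exponential criteria to differential games is the theme of risk-sensitive control \cite{FM}, and our convex sets are self-similar versions of the stable bridges of \cite{KS}. The ellipsoids that we use for smoothing come from the controllability function method \cite{Kor} and low-gain design \cite{ZDL}. Rotations are averaged out by a perturbed test function \cite{Kus}.

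In \S\ref{s:sys} we describe the system. The critical cost is characterized in \S\ref{s:crit} and evaluated in \S\ref{s:eval}, with examples in both sections. The proofs are collected in Appendices \ref{s:appA} and \ref{s:appB}. We do not discuss the numerical solution of the finite-horizon problems.

\section{System description}\label{s:sys}

We study the recursion
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0\in\R^d\text{ given},\quad t\in\N_0,
\end{equation}
where
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $u_t\in\U$, a compact subset of $\R^m$ with $0$ in its interior;
\item the $w_t$ are i.i.d.\ Gaussian vectors with mean $0$ and covariance $\Sigma$;
\item a \emph{policy} is any nonanticipative choice of the controls, possibly randomized and history-dependent: there is a filtration $(\mathcal F_t)$ such that $u_t$ is $\mathcal F_t$-measurable, while $w_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.
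\end{itemize}

\begin{assumption}
Throughout the article,
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item\label{H1} every eigenvalue of $A$ has modulus one;
\item\label{H2} the pairs $(A,B)$ and $(A,\Sigma)$ are controllable.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

Let $n$ be the size of the largest Jordan block of $A$. Fix a norm $\norm{\cdot}$ on $\R^d$, and consider the costs-per-stage
\[
c_\theta(x)\Let\exp\bigl(\theta\norm{x}^{1/n}\bigr),\qquad\theta>0.
\]
A measurable $c_F:\R^d\to[0,+\infty[$ is a \emph{stabilizing final cost} for $c_\theta$ if there are a measurable feedback $g:\R^d\to\U$, a number $b\ge0$ and a bounded measurable set $K_\circ$ with
\begin{equation}\label{e:A3}
c_\theta(x)+\EE\bigl[c_F(Ax+Bg(x)+w_0)\bigr]\le c_F(x)+b\,\mathbf 1_{K_\circ}(x)\quad\text{for all }x.
\end{equation}
This is Assumption (A3) of \cite{CL}. The optimal value functions are $V_0\opt=c_F$ and
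\[
V_N\opt(x)=c_\theta(x)+\min_{u\in\U}\EE\bigl[V_{N-1}\opt(Ax+Bu+w_0)\bigr],\qquad N\in\N.
\]
The \emph{receding horizon policy} with horizon $N$ applies a measurable minimizer in this formula at every time. Such minimizers exist if $c_F$ is continuous and grows at most exponentially, since these properties pass to each $V_N\opt$.

We shall work in adapted coordinates. A Jordan block with eigenvalue $\lambda\ne0$ is similar to $\lambda$ times the exponential of a nilpotent shift. By the real Jordan form we may therefore assume that
\[
\R^d=X_1\oplus\dots\oplus X_n,\qquad X_k=(E_k)^k,\qquad A=\Omega\,\e^{J}.
\]
Here the $E_k$ are Euclidean spaces, possibly trivial for $k<n$. The map $\Omega$ acts on all $k$ factors of $X_k$ by the same orthogonal map, and $J$ acts on $X_k$ by $(z_1,\dots,z_k)\mapsto(0,z_1,\dots,z_{k-1})$. We write $|\cdot|$ for the Euclidean norm in these coordinates.

The $j$th factor of each $X_k$ is given \emph{weight} $j$, and $x^{(j)}$ is the orthogonal projection of $x$ onto the factors of weight $j$. Put
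\[
Dx\Let\sum_{j}j\,x^{(j)},\qquad\delta_ax\Let\sum_ja^jx^{(j)}\quad(a\ge0).
\]
Then $\Omega$ commutes with $J$, $D$ and $\delta_a$, and
\begin{equation}\label{e:comm}
\delta_{1/a}J\delta_a=J/a,\qquad\lim_{a\to\infty}a^{-n}\delta_ax=x^{(n)}.
\end{equation}

Let $E=\ker J^\top$ be the subspace of weight one, on which $A^\top=\Omega^{-1}$. Let $h_0(p)\Let\max_{u\in\U}\ip{p}{-Bu}$. The averaged strengths of the control and of the noise in the direction $p\in E$ are
\begin{equation}\label{e:hs}
h(p)\Let\lim_{L\to\infty}\frac1L\sum_{k=1}^Lh_0\bigl((A^\top)^kp\bigr),\qquad
s(p)^2\Let\lim_{L\to\infty}\frac1L\sum_{k=1}^L\bigl|\Sigma^{1/2}(A^\top)^kp\bigr|^2 .
\end{equation}
The closure $G$ of $\{\Omega^k:k\ge0\}$ is a compact group. By equidistribution, the limits in \eqref{e:hs} are Haar integrals over $G$, are uniform on bounded sets, and do not change if $A^\top$ is replaced by $\Omega$. The integrands are continuous and nonnegative, so \ref{H2} implies that $h(p)>0$ and $s(p)>0$ for $p\neq0$.

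The matrix of the quadratic form $s^2$ on $E\cap X_n$ commutes with $\Omega$. Applying its inverse square root to every factor of $X_n$ preserves the structure above. We assume that this has been done, so that $s(p)=|p|$ on $E\cap X_n$.

\section{The critical cost}\label{s:crit}

\subsection{Envelopes}
Let $X$ be a nonzero sum of some of the $X_k$, and let $K\subset X$ be nonempty and compact, with support function $\sigma_K(\xi)\Let\max_{x\in K}\ip\xi x$. A \emph{supporting pair} of $K$ is a pair $(x,\xi)\in K\times(X\setminus\{0\})$ with $\ip\xi x=\sigma_K(\xi)$. Put
\[
\alpha(x,\xi)\Let\ip{\xi}{Dx},\qquad\beta(x,\xi)\Let h(\xi^{(1)})-\ip{\xi}{Jx}.
\]

\begin{definition}
The set $K$ is an \emph{envelope in $X$} if $\Omega K=K$ and, at every supporting pair,
\begin{equation}\label{e:env}
\alpha\ge0,\qquad\beta\ge0,\qquad s(\xi^{(1)})^2\le2\alpha\beta .
\end{equation}
It is \emph{strict} if all three inequalities are strict at every supporting pair.
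\end{definition}

Condition \eqref{e:env} is equivalent to
\begin{equation}\label{e:env2}
\ip{\xi}{Jx}-h(\xi^{(1)})+\eta\,s(\xi^{(1)})\le\tfrac12\eta^2\ip{\xi}{Dx}\quad\text{for all }\eta\ge0 .
\end{equation}
Since \eqref{e:env2} is affine in $x$, the convex hull of an envelope is an envelope.

The idea is to keep the state in $\delta_\ell K$ as long as the noise has spent energy at most $\ell$. A push of $\eta$ standard deviations spends energy at the rate $\eta^2/2$. The left side of \eqref{e:env2} is the resulting outward speed of the state when the control resists fully. The right side is the speed at which the boundary moves outward.

\subsection{The threshold}
Define
\begin{equation}\label{e:gamma}
R\opt\Let\inf\Bigl\{\max_{x\in K}\norm{x^{(n)}}\;\Big|\;K\text{ is an envelope in }X_n\Bigr\},\qquad\gamma\opt\Let(R\opt)^{-1/n}.
\end{equation}

\begin{theorem}\label{t:main}
Consider the system \eqref{e:sys} under \ref{H1} and \ref{H2}, with an arbitrary norm $\norm\cdot$. Then $0<\gamma\opt<+\infty$, and the following hold.
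\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item If $\theta<\gamma\opt$, there are a continuous function $V\ge c_\theta$ of at most exponential growth, a measurable feedback $g:\R^d\to\U$, and numbers $\lambda\in\,]0,1[$ and $b_\circ\ge0$ such that
\begin{equation}\label{e:drift}
\EE\bigl[V(Ax+Bg(x)+w_0)\bigr]\le\lambda V(x)+b_\circ\quad\text{for all }x .
\end{equation}
Under $g$ the sequence $(\EE[c_\theta(x_t)])_{t\in\N_0}$ is bounded. The function $c_F=2V/(1-\lambda)$ is a stabilizing final cost for $c_\theta$, and for every horizon the resulting receding horizon policy has long-run expected average cost at most $2b_\circ/(1-\lambda)$.
\item If $\theta>\gamma\opt$, then for every policy and every initial state
\[
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE\bigl[c_\theta(x_t)\bigr]=+\infty .
\]
In particular, $c_\theta$ has no stabilizing final cost.
\end{enumerate}
\end{theorem}

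By Markov's inequality in one direction and integration of the tail in the other, Theorem \ref{t:main} gives
\begin{equation}\label{e:tail}
\gamma\opt=\sup_{\text{policies}}\ \liminf_{r\to\infty}\ \frac{-\ln\sup_t\PP(\norm{x_t}>r)}{r^{1/n}} .
\end{equation}

For $n=1$, which is the setting of \cite[Proposition 8]{CL}, the problem \eqref{e:gamma} can be solved for every norm.

\begin{proposition}\label{p:one}
Suppose that \ref{H1} and \ref{H2} hold with $n=1$, and let $\mathcal B\Let\{x\mid\norm{A^kx}\le1\text{ for all }k\ge0\}$. Then, in any coordinates,
\[
\gamma\opt=\min_{p\ne0}\frac{2h(p)\,\sigma_{\mathcal B}(p)}{s(p)^2}.
\]
If $\norm{Ax}=\norm x$ for all $x$, then Theorem \ref{t:main}{\rm(ii)} also holds for $\theta=\gamma\opt$.
\end{proposition}

\begin{example}
Let $x_{t+1}=x_t+u_t+w_t$ on $\R$, with $|u_t|\le U$ and noise variance $\sigma^2$. The cost $\e^{\theta|x|}$ has a stabilizing final cost if and only if $\theta<2U/\sigma^2$, the classical Cram\'er--Lundberg exponent. The cost in \cite[Example 10]{CL} therefore requires $U>\sigma^2/2$. The weaker condition $U>\ln(\sigma\sqrt{2/\pi})$ stated there is not sufficient.\hfill$\triangle$
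\end{example}

\begin{remark}\mbox{}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item For the costs $c_\theta$ with $\theta\neq\gamma\opt$, the method of \cite{CL} is complete. If any policy has finite average cost, then some final cost gives the same property to the receding horizon policy for every horizon.
\item Only the longest Jordan blocks enter \eqref{e:gamma}. The shorter blocks are stabilized by the same actuator at no cost in the exponent, even if they share eigenvalues with the longest ones.
\item Modes inside the unit circle may be added without changing \eqref{e:tail}. Under every policy the stable component of the state is a bounded vector plus a Gaussian vector of bounded covariance, so its tails are negligible on this scale.\hfill$\triangleleft$
\end{enumerate}
\end{remark}

\section{Evaluation of the critical exponent}\label{s:eval}

Call the norm \emph{adapted to the noise} if $\norm{x^{(n)}}=|x^{(n)}|$ for all $x$. The control-to-noise ratio in the weakest direction of the longest blocks is
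\[
\rho\Let\min\bigl\{h(p)/s(p)\bigm|p\in E\cap X_n,\ p\ne0\bigr\}>0 .
\]

\begin{theorem}\label{t:eval}
Consider the system \eqref{e:sys} under \ref{H1} and \ref{H2}, with a norm adapted to the noise. Then
\[
\gamma\opt=2\rho\quad\text{if }n=1,\qquad\gamma\opt=\sqrt{8\rho^3/3}\quad\text{if }n=2,
\]
and for every $n$,
\begin{equation}\label{e:alln}
\frac1{4n}\le\frac{\gamma\opt}{\rho^{2-1/n}}\le\min\biggl\{2\Bigl(\frac{n!}{(2n-1)^{n-1}}\Bigr)^{1/n},\ \frac{32}n\biggr\}.
\end{equation}
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item The two numbers $n$ and $\rho$ determine $\gamma\opt$ within an absolute factor. For another norm, \eqref{e:gamma} shows that $\gamma\opt$ changes by at most the $n$th roots of the constants of equivalence.
\item The first upper bound in \eqref{e:alln} comes from a single push in one direction, with the state inspected at one final time. It is exact for $n\le2$. It tends to $1/\e$ as $n\to\infty$, so for long blocks it is too large by a factor of order $n$. The second bound uses the fact that the state must be small at all times at once.\hfill$\triangleleft$
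\end{enumerate}
\end{remark}

\begin{example}[The double integrator]
Let $v_{t+1}=v_t+u_t+w_t$ and $y_{t+1}=y_t+v_t$, with $|u_t|\le U$ and noise variance $\sigma^2$. Dividing the state by $\sigma$ gives $\rho=U/\sigma$. For the Euclidean norm of $(v,y)$, therefore,
\[
\gamma\opt=\sqrt{8U^3/(3\sigma^4)} .
\]
The same constant governs the area swept out by a Brownian motion with drift $-U$ and variance $\sigma^2$ before it hits zero \cite{KM}. In control terms, that area is the distance travelled during one excursion of the velocity under full braking. Our theorems show that no policy improves on this exponent, and that the position can also be regulated with an arbitrarily small loss in it.\hfill$\triangle$
\end{example}

\begin{example}[Many oscillators, one actuator]
Let $A$ be the direct sum of $k$ planar rotations through distinct angles $\omega_1,\dots,\omega_k\in\,]0,\pi[$. Let $B=(1,0,\dots,1,0)^\top$, $\Sigma=I$ and $\U=[-U,U]$, and use the Euclidean norm. Identify $p$ with a vector of $\mathbb C^k$.

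Suppose that $\omega_1,\dots,\omega_k,\pi$ are rationally independent. Then $h(p)=\frac{2U}\pi\EE|\sum_jp_j\zeta_j|$, where the $\zeta_j$ are independent and uniform on the unit circle. This expectation is at most $|p|$, and Sawa's inequality \cite{Saw} states that it is at least $\frac{\sqrt\pi}2|p|$. Hence
\[
2U/\sqrt\pi\le\gamma\opt\le4U/\pi ,
\]
with equality on the right for $k=1$. One actuator thus serves any number of such oscillators and loses less than $12\%$ of the exponent.

Suppose instead that $\omega_j=j\omega$ with $\omega/\pi$ irrational. Then $h(p)=\frac{2U}\pi\norm f_{L^1}$, where $f(\zeta)=\sum_jp_j\zeta^j$ and the circle has its uniform probability measure. We have $|p|^2\le\norm f_{L^1}\norm f_{L^\infty}\le\sqrt k\,|p|\norm f_{L^1}$. On the other hand, $f=\zeta(1+\dots+\zeta^{l-1})^2$ with $l=\lceil k/2\rceil$ has $\norm f_{L^1}=l$ and $|p|^2=(2l^3+l)/3$. So in this resonant case
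\[
\frac{4U}{\pi\sqrt k}\le\gamma\opt\le\frac{4\sqrt3\,U}{\pi\sqrt k}.
\]

Finally, let $k=1$ with $\omega_1/\pi$ irrational. The two-step saturated controller of \cite[Proposition 8]{CL} respects $|u_t|\le U$ only if its saturation radius is at most $U\sin\omega_1$. By Proposition \ref{p:one} applied to the subsampled system, its tail exponent is then at most $U\sin\omega_1$. This tends to zero with $\omega_1$, while the optimum remains $4U/\pi$.\hfill$\triangle$
\end{example}

\appendix

\section{}\label{s:appA}

Here we prove the results of \S\ref{s:crit}. The assertion $0<\gamma\opt<+\infty$ follows from \eqref{e:alln} and the equivalence of norms; the proof of \eqref{e:alln} in Appendix \ref{s:appB} does not use Theorem \ref{t:main}.

Fix $\kappa>0$ with $h(p)\ge\kappa|p|$ on $E$. The letter $C$ denotes constants that may change from line to line. For $\nu,a>0$, the supporting pairs of $\nu\delta_aK$ are the pairs $(\nu\delta_ax,\delta_{1/a}\xi)$ with $(x,\xi)$ a supporting pair of $K$. By \eqref{e:comm}, this correspondence acts as
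\begin{equation}\label{e:scale}
\bigl(\ip\xi{Dx},\ \ip\xi{Jx},\ \xi^{(1)}\bigr)\longmapsto\Bigl(\nu\ip\xi{Dx},\ \frac\nu a\ip\xi{Jx},\ \frac1a\xi^{(1)}\Bigr).
\end{equation}

\begin{lemma}\label{l:ell}
Let $X$ be a nonzero sum of some of the $X_k$. There are solid, centered, $\Omega$-invariant ellipsoids $\Ell_r=r\Ell_1\subset X$, $r>0$, whose supporting pairs satisfy
\[
\ip\xi{Jx}<\frac r2|\xi^{(1)}|,\qquad\ip\xi{Dx}\ge\frac12\ip\xi x\ge\frac r{2n}|\xi^{(1)}| .
\]
If $X=X_n$, then $|x^{(n)}|\le2^nr$ on $\Ell_r$.
\end{lemma}

\begin{proof}
Work on $X$, write $\Pi x=x^{(1)}$, and set
\[
M_a\Let\int_0^\infty\e^{-t/a}\e^{-tJ}\Pi\e^{-tJ^\top}\drv t,\qquad M\Let M_1 .
\]
The matrix $M$ commutes with $\Omega$, and it is positive definite because $(J,\Pi)$ is controllable. Let $P=M^{-1}$. Integrating the derivative of the integrand gives $M+JM+MJ^\top=\Pi$, whence
\[
PJ+J^\top P=P\Pi P-P .
\]
By \eqref{e:comm} we have $M_a=a^{-1}\delta_aM\delta_a$. Since $M_a$ increases with $a$, it follows that $DM+MD\succeq M$, that is, $PD+DP\succeq P$.

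In orthonormal bases of the $E_k$, the matrices $J$, $\Pi$ and $M$ split into scalar chains. On a chain of length $k$, the trace of $\Pi P=I+J+MJ^\top P$ is $P_{11}=k\le n$. Hence $\Pi P\Pi\preceq nI$, and $|\Pi Px|^2\le n\ip x{Px}$.

Let $\Ell_r=\{x\mid\ip x{Px}\le r^2/n\}$. At a supporting pair we may take $\xi=Px$. Then $\ip\xi x=r^2/n$ and $|\xi^{(1)}|\le r$, while $2\ip\xi{Jx}=|\xi^{(1)}|^2-r^2/n$ and $2\ip\xi{Dx}\ge r^2/n$. This gives the stated inequalities. The last claim holds because $M_{nn}=\binom{2n-2}{n-1}\le4^n$ on a chain of length $n$.
\end{proof}

\begin{lemma}\label{l:smooth}
Let $K$ be an envelope in $X$. Then $\conv K$ is a Hausdorff limit of strict convex envelopes $K_\eps$ that have $C^1$ boundary and contain $0$ in their interior. For $x\in X\setminus\{0\}$, the curve $a\mapsto\delta_ax$ meets $\partial K_\eps$ exactly once, and transversally.
\end{lemma}

\begin{proof}
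Put $K'=(1-\eps)\delta_{(1-\eps)^{-2}}\conv K$ and $K_\eps=K'+\Ell_{\eps\kappa}$. By \eqref{e:scale}, the set $K'$ satisfies \eqref{e:env} with $h$ replaced by $(1-\eps)h$. Denote the corresponding quantities by $\alpha'$ and $\beta'$.

A supporting pair of $K_\eps$ has the form $(x'+x'',\xi)$, where $(x',\xi)$ and $(x'',\xi)$ support the two summands. By Lemma \ref{l:ell},
\[
\alpha=\alpha'+\ip\xi{Dx''}>\alpha',\qquad\beta=\beta'+\eps h(\xi^{(1)})-\ip\xi{Jx''}>\beta' .
\]
So $K_\eps$ is strict. Its outer normal at $x'+x''$ is unique, being normal to the ellipsoid at $x''$. A convex body with unique normals has $C^1$ boundary.

Since $\alpha>0$, the curves $a\mapsto\delta_ax$ cross $\partial K_\eps$ only outward and transversally. Letting $a$ decrease to $0$ from an interior point shows that $0\in K_\eps$. Moreover $0\notin\partial K_\eps$, since $\alpha(0,\xi)=0$. For $x\ne0$ the curve runs from $0$ to infinity, so it crosses exactly once.
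\end{proof}

\begin{lemma}\label{l:lift}
Every strict convex envelope $K$ in $X_n$ with $0$ in its interior is the orthogonal projection of an envelope in $\R^d$.
\end{lemma}

\begin{proof}
We may assume that $X'=X_1\oplus\dots\oplus X_{n-1}$ is nonzero. Let $\Ell=\Ell_\kappa\subset X'$, and consider
\[
\widetilde K\Let\bigl(\{0\}\times\delta_a\Ell\bigr)\cup\bigl(K\times(1-\eps)\delta_a\Ell\bigr)\subset X_n\times X' .
\]
Let $(x,\xi)$ be a supporting pair, and write $\xi=(\zeta,\delta_{1/a}\omega)$, so that $\xi^{(1)}=(\zeta^{(1)},\omega^{(1)}/a)$. Note that $\sigma_K$ and $\sigma_\Ell$ are comparable to the Euclidean norm.

If $x$ lies in the first piece, then $\sigma_K(\zeta)\le\eps\sigma_\Ell(\omega)$. We may normalize $|\omega|=1$, and then $|\xi^{(1)}|\le C\eps+1/a$. By Lemma \ref{l:ell} and \eqref{e:scale},
\[
\alpha\ge\frac1C,\qquad\beta\ge\kappa|\xi^{(1)}|-\frac\kappa{2a}|\omega^{(1)}|\ge\frac\kappa2|\xi^{(1)}|,\qquad s(\xi^{(1)})^2\le C|\xi^{(1)}|^2,
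\]
with $C$ independent of $\eps$ and $a$. So \eqref{e:env} holds for small $\eps$ and all large $a$. Fix such an $\eps$.

If $x$ lies in the second piece, then $\sigma_K(\zeta)\ge\eps\sigma_\Ell(\omega)$. We may normalize $|\zeta|=1$, and then $|\omega|\le C/\eps$. The $X_n$-component $y$ of $x$ forms a supporting pair $(y,\zeta)$ of $K$. Lemma \ref{l:ell} gives $\alpha(x,\xi)\ge\alpha(y,\zeta)$, and uniformly
\[
\beta(x,\xi)=\beta(y,\zeta)+O(1/a),\qquad s(\xi^{(1)})=s(\zeta^{(1)})+O(1/a).
\]
The normalized supporting pairs of $K$ form a compact set, on which \eqref{e:env} is strict. Hence \eqref{e:env} holds at $(x,\xi)$ for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
Choose an envelope in $X_n$ on which $\theta^n\norm{x^{(n)}}<1$. Apply Lemma \ref{l:smooth}, then Lemma \ref{l:lift}, and then Lemma \ref{l:smooth} again. This gives a strict envelope $K$ in $\R^d$, with the properties listed in Lemma \ref{l:smooth}, on which the same inequality holds.

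Define $W(0)=0$, and $W(\delta_a\hat x)=a$ for $\hat x\in\partial K$. The function $W$ is continuous and $\Omega$-invariant. By the implicit function theorem it is $C^1$ away from $0$, and $\nabla W(\delta_ax)=a\delta_{1/a}\nabla W(x)$. Thus $\nabla W$ is bounded on $\{W\ge1\}$, so $\max\{W,1\}$ is Lipschitz. Also, the functions
\[
p(x)\Let(\nabla W(x))^{(1)},\qquad f(x)\Let\ip{\nabla W(x)}{Jx}
\]
are invariant under the $\delta_a$, and $p(\Omega x)=\Omega p(x)$.

For $x\in\partial K$, the pair $(x,\nabla W(x))$ supports $K$ and has $\alpha=1$. By strictness and compactness there is $\eps>0$ with
\[
f(x)+\tfrac12s(p(x))^2-h(p(x))\le-3\eps\quad\text{for all }x\ne0 .
\]
Let $H(p)\Let\frac12\ip p{\Sigma p}-h_0(p)$. By \eqref{e:hs} there is $L$ such that
\begin{equation}\label{e:L}
f(x)+\frac1L\sum_{k=1}^LH(\Omega^kp(x))\le-2\eps\quad\text{for all }x\neq0.
\end{equation}
The function $\chi(p)\Let\sum_{k=1}^L(1-k/L)H(\Omega^kp)$ satisfies
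\begin{equation}\label{e:chi}
H(\Omega p)+\chi(\Omega p)-\chi(p)=\frac1L\sum_{k=1}^LH(\Omega^kp).
\end{equation}
Put $V\Let\exp\bigl(W+\min\{W,1\}\,\chi\circ p\bigr)$, with $V(0)=1$. This function is continuous and grows at most exponentially. Let $g(x)$ be a measurable minimizer of $\ip{\Omega p(x)}{Bu}$ over $u\in\U$, with $g(0)=0$.

For $x=\delta_a\hat x$ with $\hat x\in\partial K$, we have $Ax+z=\Omega\delta_a\bigl(\e^{J/a}\hat x+\delta_{1/a}\Omega^{-1}z\bigr)$. Hence, as $a\to\infty$,
\[
W(Ax+z)-W(x)=f(x)+\ip{\Omega p(x)}z+o(1),\qquad p(Ax+z)=\Omega p(x)+o(1),
\]
uniformly in $\hat x$ and in bounded $z$. For large $a$, the Lipschitz property gives $V(Ax+z)/V(x)\le C\e^{C|z|}$ for all $z$. Take $z=Bg(x)+w_0$. By dominated convergence, uniformly in $\hat x$,
\[
\ln\frac{\EE[V(Ax+Bg(x)+w_0)]}{V(x)}=f(x)+H(\Omega p(x))+\chi(\Omega p(x))-\chi(p(x))+o(1).
\]
By \eqref{e:L} and \eqref{e:chi} this is at most $-\eps$ outside a compact set. The expectation is bounded on compact sets, so \eqref{e:drift} holds with $\lambda=\e^{-\eps}$.

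By \eqref{e:comm}, $\norm x=a^n(\norm{\hat x^{(n)}}+o(1))$. So $\theta\norm x^{1/n}\le W(x)$ for large $x$, and after multiplying $V$ by a constant we have $V\ge c_\theta$. Iterating \eqref{e:drift} bounds $\EE[c_\theta(x_t)]$ under $g$.

With $c_F=2V/(1-\lambda)$ and $b=2b_\circ/(1-\lambda)$, the left side of \eqref{e:A3} is at most $c_F(x)+b-V(x)$. So \eqref{e:A3} holds with $K_\circ=\{V\le b\}$. The bound on the average cost is now that of \cite[Theorem 11]{CL}; we recall a proof. We have $V_1\opt\le V_0\opt+b$, and by induction $V_N\opt\le V_{N-1}\opt+b$. Under the receding horizon policy, therefore,
\[
\EE[c_\theta(x_t)]+\EE[V_{N-1}\opt(x_{t+1})]\le\EE[V_{N-1}\opt(x_t)]+b .
\]
Summing over $t$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
Suppose that under some policy the averages stay bounded along a sequence $T_i\to\infty$. We construct an envelope in $X_n$ on which $\theta^n\norm{x^{(n)}}\le1$. This implies $\theta\le\gamma\opt$. The last assertion of (ii) follows, since \eqref{e:A3} gives $g$ a finite average cost.

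\emph{Step 1: a limiting law.} Let $t_i$ be uniform on $\{0,\dots,T_i-1\}$ and independent of everything else. The laws of $x_{t_i}$ are tight. Along a subsequence they converge to a law $\mu$ with $\int c_\theta\,\drv\mu<+\infty$. For fixed $T$, the laws of $x_{t_i+T}$ have the same limit. Passing to a joint limit with the intervening controls and noises, we obtain random vectors with
\begin{equation}\label{e:couple}
Y'=A^TY+\sum_{j=1}^TA^{T-j}(Bu_j+w_j),\qquad Y\sim\mu,\quad Y'\sim\mu .
\end{equation}
Here $u_j\in\U$, and $w_1,\dots,w_T$ are i.i.d.\ copies of the noise, independent of $Y$.

For $a\ge1$ put $Z_a=\delta_{1/a}Y$ and $Z_a'=\delta_{1/a}Y'$. With $\Phi_j\Let\e^{(T-j)J/a}\delta_{1/a}\Omega^{-j}$,
\begin{equation}\label{e:Z}
\Omega^{-T}Z_a'=\e^{TJ/a}Z_a+\Upsilon+\Gamma,\qquad\Upsilon\Let\sum_{j=1}^T\Phi_jBu_j,\quad\Gamma\Let\sum_{j=1}^T\Phi_jw_j .
\end{equation}
If $T\le2na$, then $|\Upsilon|\le C$, and $\Gamma$ is a centered Gaussian vector with covariance $O(1/a)$ that is independent of $Z_a$. We write $\bar z$ for the $X_n$-component of $z$.

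\emph{Step 2: exponential tightness.} By Markov's inequality there is $M_0$ with $\PP(|Z_a^{(n)}|>M_0)\le C\e^{-2a}$. The polynomial $\tau\mapsto(\e^{\tau J}z)^{(n)}$ has degree less than $n$, and its coefficients determine $\bar z$. By interpolation,
\[
|\bar z|\le C\max_{0\le k<n}\bigl|(\e^{k\lceil a\rceil J/a}z)^{(n)}\bigr|\quad\text{for all }a\ge1 .
\]
Use \eqref{e:Z} with $T=k\lceil a\rceil$. For a suitable $C$, the event $|\Gamma|\le C$ has probability at least $1/2$, and it is independent of $Z_a$. Hence, for a sufficiently large $M_1$,
\begin{equation}\label{e:tight}
\PP(|\bar Z_a|>M_1)\le2n\,\PP(|Z_a^{(n)}|>M_0)\le C\e^{-2a}.
\end{equation}

\emph{Step 3: the set $K$.} For Borel sets $F\subset X_n$ define
\[
I(F)\Let\inf_{M>0}\ \liminf_{a\to\infty}\ -\frac1a\ln\PP\bigl(\bar Z_a\in F,\ |Z_a|\le M\bigr).
\]
Then $I(X_n)=0$, $I(F\cup F')=\min\{I(F),I(F')\}$, and $I(\delta_\ell F)=\ell I(F)$ for $\ell>0$. Let $K$ be the set of points of $X_n$ all of whose open neighborhoods have $I\le1$. This set is closed, and it is bounded by \eqref{e:tight}. Moreover,
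\begin{equation}\label{e:meet}
\text{every closed set $F$ with $I(F)\le1$ meets $K$.}
\end{equation}
Otherwise finitely many open sets with $I>1$ would cover $F\cap\{|x|\le M_1\}$, and \eqref{e:tight} would give $I(F)>1$. In particular $K$ is nonempty.

For $T=1$, \eqref{e:Z} gives $Z_a'=\Omega Z_a+O(1/a)$ when $Z_a$ and $w_1$ are bounded. So $\Omega K\subset K$. As $K$ is closed, it is invariant under the group $G$.

Let $x\in K$ and $0<\eps<\norm{x^{(n)}}$. By \eqref{e:comm} and the definition of $K$, there are arbitrarily large $a$ with
\[
\PP\bigl(\norm Y\ge a^n(\norm{x^{(n)}}-\eps)\bigr)\ge\e^{-(1+\eps)a}.
\]
Since $\EE[c_\theta(Y)]$ is finite, $\theta(\norm{x^{(n)}}-\eps)^{1/n}\le1+\eps$. Thus $\theta^n\norm{x^{(n)}}\le1$ on $K$.

\emph{Step 4: $K$ is an envelope.} Fix a supporting pair $(x,\xi)$, a number $\eta\ge0$, and $\tau\in\,]0,1]$. The constants below do not depend on $\tau$. Take $T=\lfloor\tau a\rfloor$. Then $a\Phi_j^\top\xi=\Omega^j\xi^{(1)}+O(\tau+1/a)$. By \eqref{e:hs}, for large $a$,
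\[
\ip\xi\Upsilon\ge-\tau h(\xi^{(1)})-C\tau^2,\qquad v\Let\EE\bigl[\ip\xi\Gamma^2\bigr]^{1/2}\ge\sqrt{\tau/a}\,\bigl(s(\xi^{(1)})-C\tau\bigr).
\]
If $M'$ is large enough, the event $\{\ip\xi\Gamma\ge\eta v\sqrt{\tau a},\ |\Gamma|\le M'\}$ has probability at least $\exp(-\frac12\eta^2\tau a-o(a))$. It is independent of the event $\{|\bar Z_a-x|<\tau^2,\ |Z_a|\le M\}$. On the intersection of the two events, $Z_a'$ is bounded, and \eqref{e:Z} gives
\[
\ip{\Omega^T\xi}{\bar Z_a'}\ge m_\tau\Let\ip\xi x+\tau\bigl(\eta s(\xi^{(1)})-\beta(x,\xi)\bigr)-C\tau^2 .
\]
Therefore the closed set $F=\{y\in X_n\mid\max_{S\in G}\ip{S\xi}y\ge m_\tau\}$ has $I(F)\le\ell\Let1+\frac12\eta^2\tau$. By \eqref{e:meet}, $\delta_{1/\ell}F$ meets $K$. Since $K$ is $G$-invariant, this means that
\[
\sigma_K(\delta_\ell\xi)\ge m_\tau .
\]

Suppose that $\sigma_K$ is differentiable at $\xi$. Its gradient is then $x$, and $\sigma_K(\delta_\ell\xi)=\ip\xi x+\frac12\eta^2\tau\,\alpha(x,\xi)+o(\tau)$. Letting $\tau\to0$ yields \eqref{e:env2}.

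In general $x$ is a subgradient of $\sigma_K$ at $\xi$. Every subgradient of a finite convex function at a point is a convex combination of limits of gradients along sequences tending to that point \cite[Theorem 25.6]{Roc}. The inequality \eqref{e:env2} is continuous in $(x,\xi)$ and affine in $x$, so it holds at every supporting pair.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:one}]
Here $J=0$ and $D=I$, so \eqref{e:env} reads $s(p)^2\le2h(p)\sigma_K(p)$ for all $p\ne0$. This condition is preserved when $K$ is enlarged. The largest $\Omega$-invariant subset of $\{\norm x\le R\}$ is $R\mathcal B$, and the formula follows. It does not depend on the coordinates, since $h$, $s$ and $\sigma_{\mathcal B}$ are intrinsically defined functions of the covector $p$.

Now let the norm be $A$-invariant, and rescale it so that $\gamma\opt=1$. There is $p$ of dual norm one with $h(p)=s(p)^2/2$. Suppose that the conclusion of (ii) fails for $\theta=1$. Step 1 above gives a law $\mu$ with $\int\e^{\norm x}\drv\mu<+\infty$, together with \eqref{e:couple}.

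The function $H$ from the proof of (i) has Haar mean zero on the orbit $Gp$. So for every $T$ there is $p_T\in Gp$ with $\sum_{k=0}^{T-1}H(\Omega^{-k}p_T)\ge0$. Pairing \eqref{e:couple} with $p_T$ gives
\[
\norm{Y'}\ge N_T-\norm Y,
\]
where $N_T$ is Gaussian and independent of $Y$, with variance $v_T\to\infty$ and mean $-v_T/2$. For every fixed $r$ we have $\EE[\e^{N_T};N_T>r]\to1$ as $T\to\infty$. Choose $M$ with $\PP(\norm Y\le M)\ge1/2$. It follows that
\[
\int_{\{\norm x>r\}}\e^{\norm x}\,\drv\mu\ge\tfrac12\e^{-M}\quad\text{for every }r,
\]
which contradicts integrability.
\end{proof}

\section{}\label{s:appB}

Here we prove Theorem \ref{t:eval}. We work in $X_n$, where $s(p)=|p|$ and $h(p)\ge\rho|p|$ for $p$ of weight one.

\begin{proof}[Proof of the lower bounds]
By Lemma \ref{l:ell} and \eqref{e:scale}, the set $\delta_a\Ell_\rho$ is an envelope as soon as
\[
\frac1{a^2}\le2\cdot\frac\rho{2n}\cdot\frac\rho{2a}.
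\]
The choice $a=2n/\rho^2$ gives $R\opt\le a^n2^n\rho=(4n)^n\rho^{1-2n}$. This is the left inequality in \eqref{e:alln}.

For $n=1$, the ball of radius $1/(2\rho)$ is an envelope, so $\gamma\opt\ge2\rho$.

For $n=2$ and $t\in[0,2]$, put
\[
\Delta=t^2+2t+4,\qquad r_1(t)=\frac{3t}\Delta,\qquad r_2(t)=\frac{6(1+t)}{\Delta^2}.
\]
Let $K_0$ be the set of $x$ such that $|x^{(1)}|=r_1(t)$ and $|x^{(2)}|=r_2(t)$ for some $t\in[0,2]$. At a supporting pair we have $\ip{\xi^{(j)}}{x^{(j)}}=r_j|\xi^{(j)}|$, and $t$ maximizes $r_1|\xi^{(1)}|+r_2|\xi^{(2)}|$. The derivative of this expression is
\[
\frac{3(t+2)}{\Delta^2}\Bigl[(2-t)|\xi^{(1)}|-2r_1|\xi^{(2)}|\Bigr].
\]
The bracket is nonnegative at $t=0$ and nonpositive at $t=2$, so it vanishes at every maximizer. If $t=0$, then $\xi^{(1)}=0$, $Jx=0$ and $\ip\xi{Dx}\ge0$. If $t>0$, then
\begin{gather*}
|\xi^{(1)}|-\ip\xi{Jx}\ge|\xi^{(1)}|-r_1|\xi^{(2)}|=\frac t2|\xi^{(1)}|,\\
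\ip\xi{Dx}=\Bigl(r_1+(2-t)\frac{r_2}{r_1}\Bigr)|\xi^{(1)}|=\frac1t|\xi^{(1)}| .
\end{gather*}
By \eqref{e:scale}, the set $\rho\,\delta_{\rho^{-2}}K_0$ is an envelope. Since $r_2\le r_2(0)=3/8$, we obtain $R\opt\le3/(8\rho^3)$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $K$ be an envelope in $X_n$, and let $R=\max_K|x^{(n)}|$. Choose a unit vector $p\in E_n$ which, regarded as a vector of weight one, has $h(p)=\rho$. Let $q\ge0$ be smooth on $[0,T]$, with $q(0)>0$, and put
\[
\xi(t)\Let\bigl(q(t)p,\ -q'(t)p,\ \dots,\ (-1)^{n-1}q^{(n-1)}(t)p\bigr)\in X_n ,
\]
where $q^{(j)}$ is the $j$th derivative. We claim that, with norms taken on $[0,T]$,
\begin{equation}\label{e:test}
\sqrt2\,\norm q_{L^2}-\rho\norm q_{L^1}\le R\,\norm{q^{(n)}}_{L^1}+\sigma_K(\xi(T)).
\end{equation}

To prove this, set $\eta=\sqrt2\,q/\norm q_{L^2}$ and $\ell(t)=\frac12\int_0^t\eta^2$, so that $\ell(T)=1$. The function $\varphi(t)=\max_{x\in K}\ip{\xi(t)}{\delta_{\ell(t)}x}$ is Lipschitz, with $\varphi(0)=0$ and $\varphi(T)=\sigma_K(\xi(T))$. Let $t\in\,]0,T[$ be a point of differentiability, let $x$ be a maximizer at $t$, and put $\zeta=\delta_{\ell(t)}\xi(t)$. The vector $\dot\xi+J^\top\xi$ has weight $n$ and length $|q^{(n)}|$. Hence, by \eqref{e:comm},
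\begin{align*}
\dot\varphi&=\ip{\dot\xi}{\delta_\ell x}+\frac{\eta^2}{2\ell}\ip\zeta{Dx}
\ge\frac1\ell\Bigl(\frac{\eta^2}2\ip\zeta{Dx}-\ip\zeta{Jx}\Bigr)-R|q^{(n)}|\\
&\ge\eta q-\rho q-R|q^{(n)}| .
\end{align*}
The last step uses $\zeta^{(1)}=\ell qp$ and \eqref{e:env2} at $(x,\zeta)$, which is trivial if $\zeta=0$. Integration gives \eqref{e:test}.

First take $q(t)=(1-t/T)^{n-1}$ with $T=(2n-1)/(2\rho^2)$. The left side of \eqref{e:test} equals $1/(2n\rho)$, and the right side is at most $R\,(n-1)!/T^{n-1}$. Thus
\[
R\ge\frac{(2n-1)^{n-1}}{2^n\,n!}\,\rho^{1-2n}.
\]
This is the first upper bound in \eqref{e:alln}. It matches the lower bounds above for $n=1$ and $n=2$. Since $n!\le(2n-1)^{n-1}$, it also gives the bound $32/n$ for $n\le16$.

For $n\ge16$ we use the entire function $\psi(z)=(\sin\sqrt z/\sqrt z)^4$. On $[0,+\infty[$ it is nonnegative, and
\[
\norm\psi_{L^1}=2\int_0^\infty\frac{\sin^4y}{y^3}\,\drv y=2\ln2,\qquad\norm\psi_{L^2}^2\ge\int_0^6\Bigl(1-\frac t6\Bigr)^8\drv t=\frac23 .
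\]
If $|z-t|=r$ with $t\ge0$, then $|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2\le r$. Consequently
\[
|\psi(z)|\le\e^{4\sqrt r}\min\{1,|\operatorname{Re}z|^{-2}\}.
\]
By Cauchy's formula, all derivatives of $\psi$ tend to zero at $+\infty$, and $\norm{\psi^{(n)}}_{L^1}\le4\,n!\,r^{-n}\e^{4\sqrt r}$. Take $r=n^2/4$ and use $n!\le\e\sqrt n\,(n/\e)^n$ to get
\[
\norm{\psi^{(n)}}_{L^1}\le4\e\sqrt n\,(4\e/n)^n .
\]
Apply \eqref{e:test} to $q(t)=\psi(2\rho^2t)$ and let $T\to\infty$. Since $\sqrt{2/3}-\ln2>0.12$, we obtain
\[
\frac{0.12}\rho\le R\,(2\rho^2)^{n-1}\,4\e\sqrt n\,\Bigl(\frac{4\e}n\Bigr)^n,\qquad\text{whence}\qquad R\ge\frac{\rho^{1-2n}}{46\sqrt n}\Bigl(\frac n{8\e}\Bigr)^n .
\]
For $n\ge16$ we have $46\sqrt n\le2^{n/2}$. Therefore $\gamma\opt/\rho^{2-1/n}\le8\sqrt2\,\e/n<32/n$.
\end{proof}

\end{document}
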